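\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\qed{\hfill $\Box$\medskip}
\def\pf{\noindent{\it Proof.} }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cE{\mathcal E}
\def\cF{\mathcal F}\def\cH{\mathcal H}\def\cK{\mathcal K}\def\cM{\mathcal M}
\def\cN{\mathcal N}\def\cO{\mathcal O}\def\cP{\mathcal P}\def\cR{\mathcal R}
\def\cS{\mathcal S}\def\cV{\mathcal V}\def\cW{\mathcal W}\def\cZ{\mathcal Z}
\def\R{\mathbf R}

\title{Common Optimizers of the Relative Entropy and the Fidelity\\
on Convex Sets of Quantum States and Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

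\begin{document}
\maketitle

\begin{abstract}
Let $\cK$ be a compact convex set of $n\times n$ density matrices containing a positive definite state. We show that the state of $\cK$ closest in relative entropy is also closest in fidelity, for every positive definite target, if and only if $\cK$ is a single state or the set of all images of one state under unital channels. The fidelity may be replaced by any one $\alpha$-$z$ R\'enyi divergence with $\alpha,z>0$ and $\alpha\ne1$. We then determine, up to their reachable sets, the compact convex semigroups of channels containing the identity that have this property for every positive definite input. Apart from the trivial semigroup, they form a one-parameter family joining the unital channels to all channels. An algorithm for the reachable sets is given.
\end{abstract}

\section{Introduction}

A basic task in quantum information is to bring a state $\rho_2$ as close as possible to a target $\rho_1$, using a channel from a prescribed class $\cS$. One expects the best channel to depend on how closeness is measured. Two standard choices are the relative entropy and the fidelity,
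\begin{equation}
S(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma),\qquad F(\rho,\sigma)=\tr|\rho^{1/2}\sigma^{1/2}|.
\end{equation}
Li, Pelejo and Wang \cite{lpw} found the extreme values of these functions over unitary, mixed unitary, unital and arbitrary channels. For unital channels their answer contradicts this expectation. A single algorithm \cite[Theorem 3.3]{lpw} produces a state that minimizes $S$, maximizes $F$, and maximizes $\tr(\rho^\alpha\sigma^{1-\alpha})$ and $\tr|\rho^\alpha\sigma^{1-\alpha}|$ for all $\alpha\in(0,1)$. We ask where else this happens.

\begin{problem}\label{prob}
For which convex sets of states, and for which classes of channels, is the best approximation of every target in relative entropy also its best approximation in fidelity?
\end{problem}

We treat the fidelity as one of the $\alpha$-$z$ R\'enyi divergences \cite{ad}
\begin{equation}\label{daz}
D_{\alpha,z}(\rho\|\sigma)=\frac1{\alpha-1}\log\tr\big(\sigma^{b/2}\rho^{a}\sigma^{b/2}\big)^z,
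\qquad a=\frac\alpha z,\quad b=\frac{1-\alpha}z,
\end{equation}
where $\alpha,z>0$ and $\alpha\neq1$. The two families of trace functions above correspond to $z=1$ and $z=1/2$, and $D_{1/2,1/2}=-2\log F$. The sandwiched divergences correspond to $z=\alpha$. Our targets $\rho$ are positive definite. For singular $\sigma$ we put $S(\rho\|\sigma)=\infty$, and also $D_{\alpha,z}(\rho\|\sigma)=\infty$ if $\alpha>1$.

For probability vectors, common optimizers are plentiful. By a theory going back to Veinott \cite{vei} and Fujishige \cite{fuj}, every submodular base polytope in the simplex has a point minimizing all $f$-divergences from a given positive target. These polytopes depend on $2^n-2$ parameters. The least favourable distributions of Huber and Strassen \cite{hs} are a related phenomenon. Schoot Uiterkamp \cite{su} proved a converse: a compact convex subset of $\R^n$ all of whose translates have a least majorized element is a base polytope.

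For quantum states, the construction in \cite[Theorem 3.3]{lpw} is close to the one used for entanglement transformations by Vidal, Jonathan and Nielsen \cite{vjn}. Meroi et al.\ recently obtained common optimizers for large families of functions in the resource theories governed by majorization \cite{m1}, and for thermal operations on states diagonal in the energy basis \cite{m2}. Rubboli and Tomamichel \cite{rt} gave conditions for a given state to minimize $D_{\alpha,z}$ on a convex set. These results provide examples and tests, but we know of no earlier classification of the sets of quantum states in Problem \ref{prob}.

In Section 2 we give this classification for compact convex sets containing a positive definite state. Apart from single states, the sets studied in \cite[Theorem 3.3]{lpw} are the only solutions. No symmetry is assumed, and agreement of $S$ with one function (\ref{daz}) is enough. In Section 3 we solve the problem for compact convex semigroups of channels containing the identity. Here the unital channels and all channels turn out to be the two ends of a one-parameter family. Section 4 contains the main part of the proof of the first result, and Section 5 lists some questions.

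Throughout, $n\ge2$. We write $\cM_n,\cH_n,\cP_n,\cD_n$ for the complex, Hermitian, positive definite and density matrices of order $n$, and $E_{ij}$ for the matrix units. The space $\cH_n$ carries the inner product $\tr XY$. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order, and $\Omega_n=\{\lambda(\rho):\rho\in\cD_n\}$. Let $\Sigma_k(x)=x_1+\cdots+x_k$. For nonincreasing vectors with equal sums, the majorization $x\prec y$ means $\Sigma_k(x)\le\Sigma_k(y)$ for all $k$; other vectors are compared after sorting \cite{maj}. Put
\[
\cR(y)=\{\sigma\in\cD_n:\lambda(\sigma)\prec y\}\quad(y\in\Omega_n),\qquad
\cS(\rho)=\{\Phi(\rho):\Phi\in\cS\}.
\]
By Schur's theorem, the diagonal of each $\sigma\in\cR(y)$ is majorized by $y$. A stochastic matrix $A$ has nonnegative entries and column sums one. It defines the channel
\[
\Phi_A(X)=\diag\big(A(X_{11},\dots,X_{nn})^t\big).
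\]
We use the following known fact; see \cite[Theorem 3.6]{lp}.

\begin{lemma}\label{unital}
The set of images of $\rho\in\cD_n$ under the unital channels is $\cR(\lambda(\rho))$.
\end{lemma}

\section{Convex sets of states}

\begin{theorem}\label{sets}
Let $\cK\subseteq\cD_n$ be a compact convex set containing a positive definite state. Fix $\alpha,z>0$ with $\alpha\ne1$. The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] For every positive definite $\rho\in\cD_n$, the functions $S(\rho\|\cdot)$ and $D_{\alpha,z}(\rho\|\cdot)$ have a common minimizer on $\cK$.
\item[{\rm(b)}] $\cK$ is a single state, or $\cK=\cR(y)$ for some $y\in\Omega_n$.
\item[{\rm(c)}] For every positive definite $\rho\in\cD_n$ there is $\hat\sigma\in\cK$ such that, for each $\sigma\in\cK$, some channel fixes $\rho$ and sends $\sigma$ to $\hat\sigma$.
\end{itemize}
\end{theorem}

The state $\hat\sigma$ in (c) minimizes $D(\rho,\cdot)$ for every function $D$ satisfying the data processing inequality $D(\Phi(\rho),\Phi(\sigma))\le D(\rho,\sigma)$. Thus, if the relative entropy and the fidelity always select the same state of $\cK$, that state is optimal for all such functions. Since $\cR(y)$ contains a pure state only when it equals $\cD_n$, we also have the following.

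\begin{corollary}
Suppose a compact convex set $\cK\subsetneq\cD_n$ contains a pure state and a positive definite state. Then for each divergence {\rm(\ref{daz})} there is a positive definite target for which it has no minimizer on $\cK$ in common with the relative entropy.
\end{corollary}

This applies to the separable states of a bipartite system, to the states with positive partial transpose, and to the diagonal states. The last case is easy to see directly for $n=2$.

\begin{example}\rm
Let $\cK$ consist of the states $\sigma_t=\frac12\diag(1+t,1-t)$ with $|t|\le1$, and let
$\rho=\frac1{10}\left(\begin{smallmatrix}7&3\\3&3\end{smallmatrix}\right)$.
The relative entropy is least at $t=2/5$. On the other hand,
$F(\rho,\sigma_t)^2=\frac12+\frac15\big(t+\sqrt{3(1-t^2)}\big)$ is greatest at $t=1/2$.
\end{example}

The new assertion in Theorem \ref{sets} is that (a) implies (b), and we postpone it to Section 4. The other implications rest on the known construction in \cite{vei,vjn,lpw,m1}. We give the short argument because it identifies the optimal state.

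\medskip\noindent
{\it Proof that {\rm(b)} implies {\rm(a)} and {\rm(c)}.}
Only $\cK=\cR(y)$ needs attention, and we may take $\rho=\diag(p)$ with $p=\lambda(\rho)$. Let $\varphi$ be the greatest convex function on $[0,1]$ with $\varphi(\Sigma_k(p))\le\Sigma_k(y)$ for $k=0,\dots,n$, and set
\begin{equation}\label{d}
d_k=\varphi(\Sigma_k(p))-\varphi(\Sigma_{k-1}(p)),\qquad \hat\sigma=\diag(d_1,\dots,d_n).
\end{equation}
The slopes $d_k/p_k$ are positive and nondecreasing. We have $\Sigma_k(d)\le\Sigma_k(y)$, with equality for $k=0,n$ and whenever $d_k/p_k<d_{k+1}/p_{k+1}$. At such an index $d_k\ge y_k\ge y_{k+1}\ge d_{k+1}$. At the other indices $d_k\ge d_{k+1}$ because $p_k\ge p_{k+1}$. Hence $d\prec y$ and $\hat\sigma\in\cK$.

Let $x\prec y$ and $t\in\R$. The set of $j$ with $d_j>tp_j$ has the form $\{k+1,\dots,n\}$, where $\Sigma_k(d)=\Sigma_k(y)\ge\Sigma_k(x)$. Therefore
\[
\sum_j(d_j-tp_j)_+\le\sum_{j>k}(x_j-tp_j)\le\sum_j(x_j-tp_j)_+ .
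\]
The validity of these inequalities for all $t$ is equivalent to the existence of a stochastic $A$ with $Ap=p$ and $Ax=d$; see \cite{rss} or \cite[14.B]{maj}. Taking for $x$ the diagonal of $\sigma\in\cK$, we obtain (c) with the channel $\Phi_A$. In particular, $\hat\sigma$ minimizes $S(\rho\|\cdot)$.

For $X,Y\in\cP_n$, the vector $\lambda(XY)$ log-majorizes $(\lambda_j(X)\lambda_{n+1-j}(Y))_j$ and is log-majorized by $(\lambda_j(X)\lambda_j(Y))_j$; see \cite[III.4]{bha}. Apply this to $X=\rho^a$ and $Y=\sigma^b$, using the first relation if $\alpha>1$ and the second if $\alpha<1$. With $x=\lambda(\sigma)$ we get
\begin{equation}\label{rearr}
D_{\alpha,z}(\rho\|\sigma)\ge\frac1{\alpha-1}\log\sum_jp_j^\alpha x_j^{1-\alpha}.
\end{equation}
By Jensen's inequality, the right side does not increase when $(p,x)$ is replaced by $(Ap,Ax)=(p,d)$. So it is at least $D_{\alpha,z}(\rho\|\hat\sigma)$. Singular $\sigma$ are covered by taking limits, and (a) follows. \qed

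Condition (c) gives (a) for $\alpha=z=1/2$, by data processing for $S$ and $-F$. So Theorem \ref{sets} will be proved once (a) is shown to imply (b) for each choice of $\alpha$ and $z$.

\section{Convex semigroups of channels}

A class of available operations is usually closed under composition, random choice and limits, and it contains the identity. We now solve Problem \ref{prob} for such classes. For $q\in[0,1]$, define
\begin{align*}
\Omega_n(q)&=\{w\in\Omega_n: w_{j+1}\le qw_j\ \hbox{ for } 1\le j<n\},\\
\cS_q&=\{\hbox{channels }\Phi:\ \Phi(\cR(w))\subseteq\cR(w)\ \hbox{ for all } w\in\Omega_n(q)\}.
\end{align*}
Each $\cS_q$ is a compact convex semigroup containing the unital channels. The class $\cS_1$ consists of the unital channels, and $\cS_0$ consists of all channels.

Spectra of this kind are familiar from cooling. Geometric progressions describe the limit of heat-bath algorithmic cooling \cite{rm,rl}, and invariant majorization sets of this type bound the reachable sets of a control model with equidistant energy levels \cite{dvs,vmds}. The point of the next theorem is that they are forced by Problem \ref{prob}, which mentions neither a bath nor unitary control.

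\begin{theorem}\label{semi}
Let $\cS$ be a compact convex set of channels on $\cM_n$ that is closed under composition and contains the identity and at least one other channel. Fix $\alpha,z>0$ with $\alpha\ne1$. The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] For all positive definite $\rho_1,\rho_2\in\cD_n$, some $\Phi\in\cS$ minimizes both $S(\rho_1\|\Phi(\rho_2))$ and $D_{\alpha,z}(\rho_1\|\Phi(\rho_2))$.
\item[{\rm(b)}] There is $q\in[0,1]$ such that $\cS(\rho)=\cR(T_q(\lambda(\rho)))$ for every $\rho\in\cD_n$.
\end{itemize}
Here $T_0(x)=(1,0,\dots,0)$, and for $q>0$ the vector $T_q(x)$ is computed as follows.
\begin{itemize}
\item[] Step 0. Put $w=x$, and let each of $1,\dots,n$ be a block.
\item[] Step 1. If $w_{j+1}\le qw_j$ for all $j<n$, put $T_q(x)=w$ and stop.
\item[] Step 2. Choose $j$ with $w_{j+1}>qw_j$ and merge the blocks containing $j$ and $j+1$. On the new block, replace $w$ by the geometric progression with ratio $q$ and the same sum. Return to Step 1.
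\end{itemize}
The number $q$ is unique, every $q\in[0,1]$ occurs, and $\cS_q$ is the largest class with parameter $q$.
\end{theorem}

The algorithm is a weighted pooling of adjacent violators. By Lemma \ref{unital}, every bound for unital channels in \cite{lpw} gives the optimal bound for these classes, once $\lambda(\rho_2)$ is replaced by $T_q(\lambda(\rho_2))$.

\begin{example}\rm
Let $q=2/3$, $\rho_1=\frac1{10}\diag(4,4,1,1)$ and $\rho_2=\frac1{10}\diag(5,2,2,1)$.

Step 1 fails for $w=(.5,.2,.2,.1)$ at $j=2$.

Step 2 changes $w$ to $(.5,.24,.16,.1)$, and the algorithm stops.

\noindent
Formula (\ref{d}) gives the optimal state $\diag(.37,.37,.13,.13)$, whereas for unital channels it gives $\diag(.35,.35,.15,.15)$. Thus
\[
\max_{\Phi\in\cS_q}F(\rho_1,\Phi(\rho_2))=\sqrt{.592}+\sqrt{.052},\qquad
\min_{\Phi\in\cS_q}S(\rho_1\|\Phi(\rho_2))=\tfrac45\log\tfrac{40}{37}+\tfrac15\log\tfrac{10}{13}.
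\]
\end{example}

\begin{corollary}
Let $\cS$ be as in Theorem {\rm\ref{semi}} and satisfy {\rm(a)}. If all members of $\cS$ fix a state $\gamma$, then $\gamma=I/n$. If some member sends a positive definite state to a singular state, then $\cS(\rho)=\cD_n$ for all $\rho\in\cD_n$.
\end{corollary}

\pf In the first case $\{\gamma\}=\cS(\gamma)$ is unitarily invariant. In the second case $q=0$, because the algorithm preserves positivity of the entries when $q>0$. \qed

In particular, (a) fails for the Gibbs-preserving channels whenever the Gibbs state is not $I/n$. It then fails also for the closure of the thermal operations, which is a compact convex semigroup \cite[Proposition 3]{vmds}. So the common optimizers found in \cite{m2} for diagonal states do not exist for general states.

We prove Theorem \ref{semi} using Theorem \ref{sets}, beginning with the examples $\cS_q$.

\begin{lemma}\label{Tq}
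For $x\in\Omega_n$, the vector $T_q(x)$ is the least element, under majorization, of the set $\{w\in\Omega_n(q):x\prec w\}$. Moreover, $\cS_q(\rho)=\cR(T_q(\lambda(\rho)))$ for all $\rho\in\cD_n$.
\end{lemma}

\pf The case $q=0$ is clear, so let $q>0$. Let $g$ be the geometric progression with ratio $q$ having the same length and sum as a nonnegative vector $y$. If $y_j/q^j$ is nonincreasing, then $y-g$ changes sign at most once, from $+$ to $-$. Hence $\Sigma_k(g)\le\Sigma_k(y)$ for all $k$. If $y_j/q^j$ is nondecreasing, the reverse inequalities hold.

The second case applies to the merged block in Step 2. So no partial sum of $w$ ever decreases. The algorithm stops after at most $n-1$ merges, and $x\prec T_q(x)\in\Omega_n(q)$.

The replacement in Step 2 is given by a stochastic matrix $A$ depending only on the block. Let $y$ be a rearrangement of some $w\in\Omega_n(q)$. The entries of $y$ in the block, once sorted, fall under the first case, so $Ay\prec y$. By convexity, $Ay\prec w$ for every $y\prec w$. This gives the minimality of $T_q(x)$, and shows that $\Phi_A\in\cS_q$.

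Composing such channels with unital channels gives $\cS_q(\rho)\supseteq\cR(T_q(\lambda(\rho)))$. The reverse inclusion holds because the right side contains $\rho$ and is invariant under $\cS_q$. \qed

\noindent{\bf Proof of Theorem \ref{semi}.}
Theorem \ref{sets} shows that (b) implies (a). By Lemma \ref{Tq} every $q$ occurs. It is unique because $T_q(1/n,\dots,1/n)$ is proportional to $(1,q,\dots,q^{n-1})$. The same lemma shows that (b) implies $\cS\subseteq\cS_q$.

Now assume (a). The positive definite states moved by some member of $\cS$ are dense in $\cD_n$. For each such $\rho$, Theorem \ref{sets} shows that $\cS(\rho)$ has the form $\cR(y)$. The maps $\rho\mapsto\cS(\rho)$ and $y\mapsto\cR(y)$ are continuous in the Hausdorff metric, so every $\cS(\rho)$ has this form.

We have $\rho\in\cS(\rho)$, and $\sigma\in\cS(\rho)$ implies $\cS(\sigma)\subseteq\cS(\rho)$. Consequently, unitarily similar states have the same reachable set. Thus $\cS(\rho)=\cR(T(\lambda(\rho)))$ for a map $T:\Omega_n\to\Omega_n$. Extend $T$ homogeneously to the cone $\cC=\{x\in\R^n:x_1\ge\cdots\ge x_n\ge0\}$. For $x,y\in\cC$ we have $x\prec T(x)$, and $y\prec T(x)$ implies $T(y)\prec T(x)$. So $T(x)$ is the least element majorizing $x$ in the cone
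\[
\cZ=\{w\in\cC:T(w)=w\}.
\]
By Lemma \ref{Tq}, it suffices to show that $\cZ$ equals the cone $\cZ_q$ generated by some $\Omega_n(q)$.

Let $\cA$ be the set of stochastic matrices $A$ such that $Ay\prec w$ whenever $y\prec w\in\cZ$. It is compact and closed under multiplication by permutation matrices on either side. For $\Phi\in\cS$, the matrix $A_{ij}=\Phi(E_{jj})_{ii}$ belongs to $\cA$ by Schur's theorem. Hence, for $x\in\cC$, we have $Ax\prec T(x)$ for all $A\in\cA$ and $Ax=T(x)$ for some $A\in\cA$. It follows that
\begin{equation}\label{env}
\Sigma_k(T(x))=\max_{A\in\cA}\Sigma_k(Ax).
\end{equation}
These functions are convex and Lipschitz. So $T$ is continuous, and it is differentiable on a dense subset $\cC'$ of the interior of $\cC$.

\medskip\noindent
{\bf Assertion 1.} There is a finite set $\cF\subseteq\cA$ such that each $x\in\cC$ satisfies $T(x)=Ax$ for some $A\in\cF$. Each $A\in\cF$ is block diagonal, and all columns of a diagonal block equal one nonincreasing probability vector, called the profile of that block.

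Let $x\in\cC'$ and $w=T(x)=Ax$ with $A\in\cA$. Divide $\{1,\dots,n\}$ into intervals by cutting after each $k$ with $\Sigma_k(x)=\Sigma_k(w)$. For such $k$, the linear forms $\Sigma_k$ and $\Sigma_k\circ A$ both support the function (\ref{env}) at $x$, so they coincide. As $A$ is stochastic, it is block diagonal with respect to the intervals.

Let $h$ be a small vector with sum zero, supported in one interval. Then $x\pm h\prec w$, so $w\pm Ah\prec w$. Comparing partial sums gives $Ah=0$. Thus each block has equal columns, proportional to the corresponding part of $w$. That part has positive sum, because $x$ has positive entries.

Suppose $A'$ arises in this way from another point of $\cC'$, with the same intervals. From $A'w\prec w$ we see that each profile of $A'$ is majorized by the corresponding profile of $A$. By symmetry $A=A'$. So only finitely many matrices arise, and continuity of $T$ proves the assertion.

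\medskip
It follows that $\cZ$ is the polyhedral cone of all $x\in\cC$ with $\Sigma_k(Ax)\le\Sigma_k(x)$ for all $k$ and all $A\in\cF$.

\medskip\noindent
{\bf Assertion 2.} Either $\cZ=\cZ_0$, or $\cZ$ has nonempty interior.

Suppose a block of size at least two has profile $(1,0,\dots,0)$. Permuting the two largest entries of $w\in\cZ$ into this block gives $w_1+w_2\le w_1$. Hence $\cZ=\cZ_0$.

Otherwise there is $\eta<1$ such that every profile of length at least two has first entry at most $\eta$. Consider the nonempty open set of interior points $x$ of $\cC$ with $x_i>\eta(x_i+\cdots+x_n)$ for all $i$. If $A\in\cF$ has a block of size at least two starting at $i$, then $\Sigma_i(Ax)<\Sigma_i(x)$, so $Ax\neq T(x)$. Therefore $T(x)=x$ on this open set, which proves the assertion.

\medskip
Suppose now that $\cZ$ has nonempty interior. If no facet of $\cZ$ meets the interior of $\cC$, then $\cZ=\cC=\cZ_1$. Consider a facet that does. Each of its points $w$ in the interior of $\cC$ is a limit of points $x\in\cC\setminus\cZ$. Since $T(x)\to w$, the point $w$ lies in the range of some $A\in\cF\setminus\{I\}$. These ranges are finitely many proper subspaces, so one of them is the hyperplane spanned by the facet.

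The corresponding $A$ has rank $n-1$. It therefore has one block of size two, with profile $(1,q)/(1+q)$ say, and all other blocks have size one. The hyperplane is $w_{i+1}=qw_i$ for some $i$, and $0<q<1$. Conjugating $A$ by a permutation moves the block to any position $\{j,j+1\}$. This gives $(w_j+w_{j+1})/(1+q)\le w_j$ for all $w\in\cZ$, that is, $\cZ\subseteq\cZ_q$.

Every facet meeting the interior of $\cC$ contains a vector with positive entries, so all these facets give the same $q$. Thus each facet inequality of $\cZ$ is either an inequality defining $\cC$ or has the form $w_{i+1}\le qw_i$. Hence $\cZ=\cZ_q$. \qed

\section{Proof of Theorem \ref{sets}}

Assume condition (a) of Theorem \ref{sets}. We will show that the normal cones of $\cK$ are preserved by a nonlinear map and by its local inverse. The quadratic term of this map will rule out normals that do not commute with their base point, unless $\cK$ is a single state. For $\sigma\in\cK$, put
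\[
\cN(\sigma)=\{H\in\cH_n:\tr H(\sigma'-\sigma)\le0\hbox{ for all }\sigma'\in\cK\},\qquad
\cW={\rm span}(\cK-\cK),\qquad \cV=\cW^\perp .
\]
Each $\cN(\sigma)$ is a closed convex cone, and $\cN(\sigma)\cap-\cN(\sigma)=\cV\supseteq\R I$. At a relative interior point of $\cK$ we have $\cN(\sigma)=\cV$.

Let $a,b$ be as in (\ref{daz}), let $c=a+b=1/z$, and write $f_e(t)=t^e$. Square brackets denote divided differences. We use the Daleckii--Krein expansion \cite[Chapter 3]{hp}: if $f$ is smooth, $M=\diag(\mu_1,\dots,\mu_n)$ is real and $X$ is Hermitian, then
\begin{equation}\label{dk}
f(M+X)_{ik}=f(M)_{ik}+f[\mu_i,\mu_k]X_{ik}+\sum_jf[\mu_i,\mu_j,\mu_k]X_{ij}X_{jk}+O(\|X\|^3).
\end{equation}
For $\rho,\sigma\in\cP_n$, working in a basis in which $\sigma=\diag(s_1,\dots,s_n)$, define
\begin{equation}\label{grad}
G_\sigma(\rho)_{ij}=\log[s_i,s_j]\,\rho_{ij},\qquad
\Gamma_\sigma(\rho)_{ij}=\frac{f_b[s_i,s_j]}{b\,(s_is_j)^{b/2}}\Big(\big(\sigma^{b/2}\rho^a\sigma^{b/2}\big)^z\Big)_{ij}.
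\end{equation}
Then $G_\sigma(\rho)$ is the gradient in $\sigma$ of $\tr\rho\log\sigma$. Likewise, $(1-\alpha)\Gamma_\sigma(\rho)$ is the gradient of the trace in (\ref{daz}). To see this, write that trace as $\tr(\rho^{a/2}\sigma^b\rho^{a/2})^z$ and use (\ref{dk}) together with
\[
\rho^{a/2}(\rho^{a/2}\sigma^b\rho^{a/2})^{z-1}\rho^{a/2}=\sigma^{-b/2}(\sigma^{b/2}\rho^a\sigma^{b/2})^z\sigma^{-b/2}.
\]
These gradients underlie the optimality conditions of \cite{fg,rt}. Following the inverse approach of \cite{fg}, we fix $\sigma$ and study the targets for which it is optimal.

The scalar factors in (\ref{grad}) are positive. So $G_\sigma$ extends to an invertible linear map of $\cH_n$, and $\Gamma_\sigma$ is a diffeomorphism of $\cP_n$ onto an open subset of $\cH_n$. If $H\in\cP_n$ commutes with $\sigma$, then
\begin{equation}\label{comm}
G_\sigma(H\sigma)=H,\qquad\Gamma_\sigma(H\sigma)=H^\alpha .
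\end{equation}
In Lemmas \ref{open}--\ref{off}, $\sigma$ is any positive definite member of $\cK$, and we drop it from the symbols $G$, $\Gamma$ and $\cN$.

\begin{lemma}\label{open}
The set $\cO=\{\Gamma(\rho):\rho\in\cP_n,\ G(\rho)\in\cN\}$ is a relatively open subset of $\cN$ containing $I$.
\end{lemma}

\pf For $\rho\in\cP_n$, the function $\tau\mapsto-\tr\rho\log\tau$ is strictly convex on $\cP_n$. Indeed, for small $\varepsilon>0$ it is the sum of $-\varepsilon\log\det\tau$ and the convex function $-\tr(\rho-\varepsilon I)\log\tau$. It is infinite at singular $\tau$. Hence it has a unique minimizer $\pi(\rho)$ on $\cK$, which is positive definite. Uniqueness, compactness and lower semicontinuity show that $\pi$ is continuous. By convexity, $\pi(\rho)=\sigma$ if and only if $G(\rho)\in\cN$.

By (a), $\pi(\rho)$ also minimizes $D_{\alpha,z}(\rho\|\cdot)$; rescaling $\rho$ does not affect the minimizers. The first order condition gives $\Gamma_{\pi(\rho)}(\rho)\in\cN(\pi(\rho))$. In particular $\cO\subseteq\cN$, and $I=\Gamma(\sigma)\in\cO$.

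We now use Minty's parametrization \cite{min} of the pairs consisting of a point and a normal. Define
\[
\Theta:\cP_n\to\cH_n,\qquad\Theta(\rho)=\pi(\rho)+\Gamma_{\pi(\rho)}(\rho).
\]
The point of $\cK$ nearest to $\Theta(\rho)$ in the Hilbert--Schmidt norm is $\pi(\rho)$. So $\Theta(\rho)$ determines $\pi(\rho)$, then $\Gamma_{\pi(\rho)}(\rho)$, and then $\rho$. Thus $\Theta$ is continuous and injective, and its image is open by Brouwer's invariance of domain theorem. The same description of the nearest point shows that $\cO=\{H\in\cN:\sigma+H\in\Theta(\cP_n)\}$. \qed

\begin{lemma}\label{proj}
If $H\in\cN$ commutes with $\sigma$, then the spectral projection of $H$ for any interval $(\mu,\infty)$ belongs to $\cN$. If $H\in\cV$ commutes with $\sigma$, all its spectral projections belong to $\cV$.
\end{lemma}

\pf Let $\cN_+$ be the convex set of positive definite members of $\cN$ commuting with $\sigma$. By (\ref{comm}) and Lemma \ref{open}, it is closed under $H\mapsto H^\alpha$. Since $\Gamma$ is injective,
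\[
\cN_+\cap\cO=\{H\in\cN_+:H^{1/\alpha}\in\cN\}.
\]
The left side is open in $\cN_+$, the right side is closed in $\cN_+$, and both contain $I$. So they equal $\cN_+$. Therefore $\cN_+$ is closed under $H\mapsto H^\nu$ whenever $\nu$ is an integer power of $\alpha$.

After adding a scalar, we may assume that $H\in\cN_+$ and $\mu>0$. Let $\nu\to\infty$ through integer powers of $\alpha$. Then
\[
(H-\mu I)_+=\lim\,(H^\nu+\mu^\nu I)^{1/\nu}-\mu I\in\cN .
\]
Hence $((H-\mu I)_++\varepsilon I)^{1/\nu}\in\cN$ for $\varepsilon>0$. Letting $\varepsilon\to0$ and then $\nu\to\infty$ proves the first statement. For the second, apply the first to $H$ and to $-H$, and use $\R I\subseteq\cN$. \qed

To handle normals that do not commute with $\sigma$, define near $0\in\cH_n$ the local diffeomorphism
\[
\Psi(Y)=\Gamma(\sigma+G^{-1}Y)-I .
\]
Lemma \ref{open} and the injectivity of $\Gamma$ give
\begin{equation}\label{both}
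\Psi(Y)\in\cN\quad\hbox{and}\quad\Psi^{-1}(Y)\in\cN\qquad\hbox{for all sufficiently small }Y\in\cN .
\end{equation}
The space $\cH_n$ is the orthogonal sum of the spaces
\[
\cH^{(r)}=\{Z+Z^\dagger:\ Z\in\cM_n,\ \sigma Z=rZ\sigma\},\qquad r\ge1,
\]
finitely many of which are nonzero. The members of $\cH^{(r)}$ are supported on the entries with $s_i/s_j\in\{r,1/r\}$. Let $\cE$ be the orthogonal projection onto $\cH^{(1)}$, the Hermitian matrices commuting with $\sigma$.

\begin{lemma}\label{taylor}
We have $\Psi(Y)=\alpha LY+\Psi_2(Y)+O(\|Y\|^3)$, with $L$ linear and $\Psi_2$ quadratic, and the following hold.
\begin{itemize}
\item[{\rm(a)}] $L$ acts on $\cH^{(r)}$ as a positive scalar $\ell(r)$, where $\ell(1)=1$ and $\ell$ is strictly monotone on $[1,\infty)$.
\item[{\rm(b)}] If $Y=Z+Z^\dagger$ with $\sigma Z=rZ\sigma$ and $r>1$, then
\[
\cE\Psi_2(Y)=\kappa(1/r)ZZ^\dagger+\kappa(r)Z^\dagger Z .
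\]
The real function $\kappa$ depends only on $\alpha$ and $z$. It vanishes identically on no interval, and $\kappa(r)\ne\kappa(1/r)$ for every $r>1$.
\end{itemize}
\end{lemma}

\pf (a) By (\ref{dk}), the derivative of $\Gamma$ at a positive diagonal matrix $\diag(t_1,\dots,t_n)$ multiplies the $(i,j)$ entry by
\begin{equation}\label{mult}
b^{-1}f_b[s_i,s_j]\ f_z[s_i^bt_i^a,\,s_j^bt_j^a]\ f_a[t_i,t_j].
\end{equation}
Evaluate this at $\sigma$ and divide by $\alpha\log[s_i,s_j]$. With $s_i/s_j=r=e^{2zv}$, the result is
\[
\ell(r)=\frac{(r^a-1)(r^b-1)}{\alpha b\,(r^c-1)\log r}
=\frac{\sinh(\alpha v)\sinh((1-\alpha)v)}{\alpha(1-\alpha)\,v\sinh v}.
\]
This is positive and even in $v$, and it equals $1$ at $v=0$. The function $h(v)=v\coth v-1$ is strictly increasing and strictly convex on $[0,\infty)$, with $h(0)=0$. For $v>0$,
\[
v\,\frac{d}{dv}\log\ell=h(\alpha v)+h(|1-\alpha|v)-h(v),
\]
which is negative if $\alpha<1$ and positive if $\alpha>1$.

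(b) Fix $i,k$ with $s_i=s_k$. The map $\Psi$ does not change when $\sigma$ is rescaled, so we may assume $s_i=s_k=1$. Let $X=G^{-1}Y$, and expand
\[
M=\sigma^{b/2}(\sigma+X)^a\sigma^{b/2}=\sigma^c+M_1+M_2+O(\|X\|^3).
\]
Only indices $j$ with $\theta=s_j\ne1$ contribute below. By (\ref{dk}),
\[
(M_1)_{ij}(M_1)_{jk}=\theta^{b}\Big(\frac{\theta^a-1}{\theta-1}\Big)^2X_{ij}X_{jk},\qquad
(M_2)_{ik}=\sum_j\frac{\theta^a-1-a(\theta-1)}{(\theta-1)^2}X_{ij}X_{jk}.
\]
We have $\Gamma(\sigma+X)_{ik}=(M^z)_{ik}$, and by (\ref{dk}) its quadratic part is
\[
z(M_2)_{ik}+\sum_j\frac{\theta-1-z(\theta^c-1)}{(\theta^c-1)^2}(M_1)_{ij}(M_1)_{jk}.
\]
Since $X_{ij}X_{jk}=Y_{ij}Y_{jk}(\theta-1)^2/\log^2\theta$, this equals $\sum_j\kappa(s_j)Y_{ij}Y_{jk}$, where
\[
\kappa(\theta)\log^2\theta=z(\theta^a-1)-\alpha(\theta-1)
+\big(\theta-1-z(\theta^c-1)\big)\frac{\theta^b(\theta^a-1)^2}{(\theta^c-1)^2}.
\]
The formula for $\cE\Psi_2(Y)$ follows.

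Put $\theta=e^{2zv}$ and $u=\sinh(\alpha v)/\sinh v$. The last fraction equals $u^2$, and
\[
(\theta^a-1)-(\theta^c-1)u^2=\frac{(\theta^a-1)(\theta^b-1)}{\theta^c-1}=2u\sinh((1-\alpha)v).
\]
Hence
\begin{equation}\label{kappa}
\kappa(\theta)\log^2\theta=(\theta-1)(u^2-\alpha)+2zu\sinh((1-\alpha)v).
\end{equation}
As $u$ is even in $v$, for $r=e^{2zv}>1$ we obtain
\begin{equation}\label{diff}
\frac{\log^2r}{4z}\big(\kappa(r)-\kappa(1/r)\big)=\frac{\sinh(2zv)}{2z}(u^2-\alpha)+u\sinh((1-\alpha)v).
\end{equation}
Note that $\sinh(2zv)/(2z)>v$.

{\bf Case 1.} $\alpha<1$. Then $0<u<\alpha$, so the first term on the right of (\ref{diff}) is less than $-\alpha(1-\alpha)v$. The second term equals $\alpha(1-\alpha)v\,\ell(r)$, and $\ell(r)<1$. The sum is negative.

{\bf Case 2.} $\alpha>1$. Then $u>\alpha$, and
\[
u=\cosh((\alpha-1)v)+\coth v\,\sinh((\alpha-1)v)>1+\sinh((\alpha-1)v)/v .
\]
So the first term exceeds $vu(u-1)>u\sinh((\alpha-1)v)$. The sum is positive.

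Thus $\kappa(r)\ne\kappa(1/r)$. In particular, the right side of (\ref{kappa}) is a nonzero real analytic function of $v\in\R$, and it cannot vanish on an interval. \qed

For the fidelity, (\ref{kappa}) reduces to $\kappa(\theta)\log^2\theta=-\theta(\theta-1)^2/(2(\theta+1)^2)$, so that $\kappa(r)=r^2\kappa(1/r)$.

\begin{lemma}\label{off}
\begin{itemize}
\item[{\rm(a)}] $\cE\cN\subseteq\cN$.
\item[{\rm(b)}] If $Z+Z^\dagger\in\cN$ with $\sigma Z=rZ\sigma$ and $r>1$, then $\kappa(1/r)ZZ^\dagger+\kappa(r)Z^\dagger Z\in\cV$.
\item[{\rm(c)}] If some member of $\cN$ does not commute with $\sigma$, then $\cV$ contains a nonscalar matrix commuting with $\sigma$.
\end{itemize}
\end{lemma}

\pf Apply (\ref{both}) to $tY$, divide by $t$, and let $t\downarrow0$. This shows that $\cN$ is invariant under $L$ and $L^{-1}$. Let $L_0$ be whichever of the two has all eigenvalues at least $1$. By Lemma \ref{taylor}(a), $L_0^{-k}\to\cE$ as $k\to\infty$, which proves (a).

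For (b), put $Y=Z+Z^\dagger$. We have $\cE Y=0$, $\cE L^{\pm1}=\cE$, and
\[
\Psi^{-1}(\alpha tLY)=tY-\alpha^{-1}t^2L^{-1}\Psi_2(Y)+O(t^3).
\]
By (\ref{both}) and (a), for small $t>0$ the cone $\cN$ contains both
\[
\cE\Psi(tY)=t^2\cE\Psi_2(Y)+O(t^3)\quad\hbox{and}\quad
\cE\Psi^{-1}(\alpha tLY)=-\alpha^{-1}t^2\cE\Psi_2(Y)+O(t^3).
\]
Hence $\cE\Psi_2(Y)\in\cN\cap-\cN=\cV$.

For (c), let $H\in\cN$ not commute with $\sigma$. Let $r>1$ be the largest number for which $H$ has a nonzero component $Y=Z+Z^\dagger$ in $\cH^{(r)}$. Then $Y$ is a limit of positive multiples of the matrices $L_0^kH$, so $Y\in\cN$. By (b), $\cE\Psi_2(Y)\in\cV$. The matrix $Z$ is nonzero and nilpotent, so $\Delta=Z^\dagger Z-ZZ^\dagger\neq0$. Now $\tr\Delta=0$, while
\[
\tr\big(\Delta\,\cE\Psi_2(Y)\big)=\tfrac12\big(\kappa(r)-\kappa(1/r)\big)\tr\Delta^2\ne0 .
\]
Therefore $\cE\Psi_2(Y)$ is not scalar. \qed

Next we exclude sets $\cK$ of intermediate dimension.

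\begin{lemma}\label{dim}
If $\cV\ne\R I$, then $\cK$ is a single state.
\end{lemma}

\pf The relative interior of $\cK$ consists of positive definite states. Let $m$ be the largest number of distinct eigenvalues of these states. If $m=1$, then $\cK=\{I/n\}$, so assume $m\ge2$. The relative interior points with $m$ distinct eigenvalues form a relatively open set $\cK_0$. On this set the eigenprojections $\Pi_1(\tau),\dots,\Pi_m(\tau)$, ordered by eigenvalue, are smooth functions of $\tau$.

For $J\subseteq\{1,\dots,m\}$, put $\Pi_J=\sum_{j\in J}\Pi_j$. The finitely many sets $\{\tau\in\cK_0:\Pi_J(\tau)\in\cV\}$ are closed in $\cK_0$, so their boundaries are nowhere dense. Choose $\sigma\in\cK_0$ on none of these boundaries, and work in an eigenbasis of $\sigma$. Then $\cN=\cV$, and
\begin{equation}\label{generic}
\Pi_J(\sigma)\in\cV\quad\hbox{implies}\quad\Pi_J(\tau)\in\cV\ \hbox{ for all $\tau\in\cK$ near $\sigma$.}
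\end{equation}
The map $\cE$ is self-adjoint and preserves $\cV$, so it preserves $\cW$. For $X\in\cW$ and small $t$, the state $\sigma+t\cE X$ has at most $m$ distinct eigenvalues. Hence
\begin{equation}\label{scalar}
\cE X\in{\rm span}\{\Pi_1(\sigma),\dots,\Pi_m(\sigma)\}\qquad(X\in\cW).
\end{equation}

\noindent
{\bf Assertion 1.} Some $\Pi_J(\sigma)$ other than $0$ and $I$ belongs to $\cV$.

Since $\cV\neq\R I$, Lemma \ref{off}(c) shows that $\cV$ contains a nonscalar matrix commuting with $\sigma$. If $m=n$, apply Lemma \ref{proj} to this matrix. Otherwise some $\Pi_j(\sigma)$ has rank at least two. Choose a traceless $H\in\cH_n$ with the same range as $\Pi_j(\sigma)$. By (\ref{scalar}), $\tr HX=\tr H\cE X=0$ for all $X\in\cW$. So $H\in\cV$, and Lemma \ref{proj} gives $\Pi_j(\sigma)\in\cV$.

\medskip\noindent
{\bf Assertion 2.} If $P=\Pi_J(\sigma)\in\cV$, then $P$ commutes with every member of $\cW$.

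For $t>0$, the matrix $\rho_t=(tP+I-P)\sigma$ lies in the subspace $G^{-1}\cV$. By Lemma \ref{open}, $\Gamma$ maps $\cP_n\cap G^{-1}\cV$ into $\cV$. So the invertible derivative $\Gamma'(\rho_t)$ maps $G^{-1}\cV$ onto $\cV$, and $B_t=\Gamma'(\rho_t)\Gamma'(\sigma)^{-1}$ preserves $\cV$.

By (\ref{mult}), $B_t$ multiplies the $(i,j)$ entry by a real number $\beta_{ij}(t)=\beta_{ji}(t)$. This number is $1$ if $P_{ii}=P_{jj}=0$, and it is $t^{\alpha-1}$ if $P_{ii}=P_{jj}=1$. If $P_{ii}=1$ and $P_{jj}=0$, then $\xi=(s_i/s_j)^c\ne1$ and
\[
\lim_{t\downarrow0}\beta_{ij}(t)=\frac{\xi-1}{\xi^\alpha-1}.
\]
This limit is finite, positive and different from $1$. It also determines $\xi$, because $\xi^\alpha$ is strictly concave or strictly convex.

The maps $B_t$ commute and are self-adjoint, so $\cW=\cV^\perp$ has a basis of common eigenvectors. Suppose that one of them, $X$, does not commute with $P$. By the preceding paragraph, the ratio $s_i/s_j$ is the same for all nonzero entries $X_{ij}$ with $P_{ii}=1$ and $P_{jj}=0$.

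By (\ref{generic}), the derivative $P'$ of $\Pi_J(\sigma+tX)$ at $t=0$ lies in $\cV$. Apply (\ref{dk}) to a function that is locally constant near the spectrum of $\sigma$. It gives $P'_{ij}=(P_{ii}-P_{jj})X_{ij}/(s_i-s_j)$ when $P_{ii}\ne P_{jj}$, and $P'_{ij}=0$ otherwise. Therefore
\[
0=\tr P'X=2\sum_{P_{ii}=1,\ P_{jj}=0}\frac{|X_{ij}|^2}{s_i-s_j}.
\]
The sum has a nonzero term, and all its nonzero terms have the same sign. This contradiction proves the assertion.

\medskip\noindent
{\bf Assertion 3.} Every $E_{ii}$ belongs to $\cV$.

Take $P$ from Assertion 1, and let $P_{ii}\ne P_{jj}$. By Assertion 2, $E_{ij}+E_{ji}\in\cW^\perp=\cV$. Lemma \ref{off}(b) gives
\begin{equation}\label{pair}
\kappa(s_j/s_i)E_{ii}+\kappa(s_i/s_j)E_{jj}\in\cV .
\end{equation}
The two coefficients differ, so at least one of them is a simple eigenvalue of this matrix. By Lemma \ref{proj} we may assume $E_{jj}\in\cV$, after exchanging $i$ and $j$ if necessary.

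Suppose $E_{ii}\notin\cV$. Then some $X\in\cW$ has $X_{ii}\neq0$, and $X_{jj}=0$. Replacing $X$ by $\cE X$, we may assume by (\ref{scalar}) that $X$ is diagonal. The derivation of (\ref{pair}) applies equally at $\sigma+tX$ for small $t$, since $E_{ij}+E_{ji}\in\cV$. It yields $\kappa(s_j/(s_i+tX_{ii}))=0$ for all small $t$, contrary to Lemma \ref{taylor}(b). So $E_{ii}\in\cV$ as well. Every index occurs in such a pair, and the assertion follows.

\medskip
By Assertion 3, every $\Pi_j(\sigma)$ lies in $\cV$. By Assertion 2, every $X\in\cW$ then satisfies $X=\cE X$, and so it is diagonal by (\ref{scalar}). It is also orthogonal to every $E_{ii}$. Thus $\cW=\{0\}$. \qed

\noindent{\bf Proof that (a) implies (b) in Theorem \ref{sets}.}
Suppose $\cK$ is not a single state. Lemma \ref{dim} gives $\cV=\R I$. By Lemma \ref{off}(c), every positive definite $\sigma\in\cK$ commutes with all members of $\cN(\sigma)$.

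We first show that $\cK$ is unitarily invariant. Let $\sigma\in\cK$ be positive definite, let $A\in\cH_n$, and put $\sigma_t=e^{itA}\sigma e^{-itA}$. Let $\tau_t$ be the point of $\cK$ nearest to $\sigma_t$ in the Hilbert--Schmidt norm. The squared distance $\delta(t)=\tr(\sigma_t-\tau_t)^2$ is continuously differentiable, with
\[
\delta'(t)=2i\tr\big((\sigma_t-\tau_t)(A\sigma_t-\sigma_tA)\big).
\]
Whenever $\delta(t)<\lambda_n(\sigma)^2$, the state $\tau_t$ is positive definite. The normal $\sigma_t-\tau_t\in\cN(\tau_t)$ then commutes with $\tau_t$, hence with $\sigma_t$, and so $\delta'(t)=0$. Since $\delta(0)=0$, the function $\delta$ vanishes identically. The positive definite states are dense in $\cK$, so $\cK$ is unitarily invariant.

It remains to find a greatest spectrum in $\cK$. Let $H=\diag(n,n-1,\dots,1)$. For $\varepsilon>0$, maximize $\tr H\sigma+\varepsilon\log\det\sigma$ over $\cK$. By unitary invariance and Schur's theorem, the maximum is attained at a state $\sigma_\varepsilon=\diag(x^\varepsilon)$, where $x^\varepsilon\in\Omega_n$ has positive entries. Thus
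\[
\diag(g_1,\dots,g_n)=H+\varepsilon\sigma_\varepsilon^{-1}\in\cN(\sigma_\varepsilon).
\]
Along some sequence $\varepsilon\to0$, the vectors $x^\varepsilon$ converge to a vector $y\in\Omega_n$, and $\diag(y)\in\cK$. Let $l$ be the number of nonzero entries of $y$. For small $\varepsilon$ in this sequence, we have $g_1>\cdots>g_l$, and $x^\varepsilon_l>x^\varepsilon_j$ for $j>l$. Exchanging the diagonal entries $l$ and $j$ of $\sigma_\varepsilon$ gives a member of $\cK$. Hence $(g_l-g_j)(x^\varepsilon_l-x^\varepsilon_j)\ge0$, and so $g_j\le g_l$ for $j>l$.

Lemma \ref{proj} now shows that $E_{11}+\cdots+E_{kk}\in\cN(\sigma_\varepsilon)$ for each $k<l$. For any $\sigma\in\cK$ we have $\diag(\lambda(\sigma))\in\cK$, and therefore $\Sigma_k(\lambda(\sigma))\le\Sigma_k(x^\varepsilon)$. In the limit, $\Sigma_k(\lambda(\sigma))\le\Sigma_k(y)$ for $k<l$. The same holds for $k\ge l$, since then $\Sigma_k(y)=1$. Thus $\cK\subseteq\cR(y)$. Conversely, $\cR(y)$ is the convex hull of the unitary orbit of $\diag(y)$, so it lies in $\cK$. \qed

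\section{Concluding remarks and further research}

For compact convex sets containing a positive definite state, we have shown that the common optimizers of \cite[Theorem 3.3]{lpw} characterize the reachable sets of unital channels, single states aside. For nontrivial compact convex semigroups containing the identity, the same property leaves one free parameter, which determines all reachable sets.

Two features of the hypotheses deserve comment.
\begin{itemize}
\item[(a)] Convexity cannot be omitted. The relative entropy and the fidelity have common optimizers on the unitary orbit of a positive definite state \cite[Theorem 3.1]{lpw}. We do not know a description of all compact sets with this property.
\item[(b)] The relative entropy cannot be replaced by an arbitrary second divergence. By (\ref{rearr}), on any unitarily invariant compact convex set the functions $D_{\alpha,z}$ with a fixed $\alpha$ have a common minimizer for all $z$. It would be interesting to decide whether agreement of $D_{\alpha,z}$ and $D_{\alpha',z'}$ forces condition (b) of Theorem \ref{sets} whenever $\alpha\ne\alpha'$.
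\end{itemize}
One may also look for a stable version. If the two optimal states are close for every target, how close must $\cK$ be to a single state or to some $\cR(y)$? Our proof uses invariance of domain and gives no estimate.

\end{document}
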